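# Affine Concept Subsumption Is Tractable for Every Finite Set of Unary Quantifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subsumption in concept languages given by a finite set $B$ of Boolean operators and a finite set of unary quantifiers. A quantifier may be any condition on the numbers of role successors inside and outside a concept. If $B$ is affine, subsumption is in P for every fixed choice of quantifiers, computable or not. This holds even for cyclic terminologies, provided that each cycle passes through a quantifier, and it extends to unary coalgebraic modalities. If $B$ is not affine, one fixed finite set of decidable quantifiers makes subsumption undecidable without any terminology. For $\exists$ and $\forall$ we also classify all sets $B$, without terminologies and with acyclic or cyclic ones, as proposed by Meier. Every such fragment is in P or complete for NP, coNP, PSPACE or EXPTIME.

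## 1 Introduction

Since Brachman and Levesque [5], tractable description logics have usually been designed by keeping conjunction and rationing the quantifiers. This leaves little room. Conjunction with $\exists$ and $\forall$ makes subsumption NP-complete even without a terminology [8]. With $\forall$ alone it is coNP-complete for acyclic terminologies [20] and PSPACE-complete for cyclic ones [13]. The language $\mathcal{EL}$ of conjunction and $\exists$ is tractable, but many of its extensions are not [1, 11].

Meier [18] asked which Boolean operators are responsible for the hardness of subsumption. He classified most fragments of $\mathcal{ALC}$ with general TBoxes along Post's lattice. He then proposed the same study for acyclic TBoxes, for cyclic TBoxes, and for subsumption without a TBox, which is the implication problem of modal logic. We carry out this study and go beyond $\exists$ and $\forall$, determining the operators that stay tractable whatever unary quantifiers are added.

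The closest earlier result is due to Hemaspaandra, Schnoor and Schnoor [12]. They decide satisfiability in polynomial time for formulas and circuits of the modal logic K built with exclusive or. Subsumption involves the conjunction of two such formulas, which lies outside their fragment. Krebs and Meier [14] show that affine multi-modal satisfiability is NP-hard on S5 frames. The survey [4] describes the wider area.

**Main results.** Call an operator *affine* if it is built from exclusive or and constants. Negation and equivalence are examples. Call a terminology *guarded* if each of its cycles passes through a quantifier. For a finite set $B$ of operators we prove a dichotomy that needs no complexity assumption (Theorems 11 and 12).

- If $B$ is affine, then for **every** fixed finite set of unary quantifiers, subsumption with respect to guarded terminologies is in P.
- Otherwise, subsumption without a terminology is undecidable for a fixed finite set of decidable unary quantifiers.

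Thus negation, $\exists$, $\forall$, "most", "a prime number of", "uncountably many" and even non-computable quantifiers can coexist in one tractable language. The algorithm uses a finite table that depends on the quantifiers, and its exponent may depend on them too. For number restrictions written in unary there is one explicit algorithm (Theorem 13). Theorem 14 gives the classification for $\exists$ and $\forall$. It also shows that guardedness cannot be dropped.

The upper bound has two steps. First we run type elimination [22], but store only the quadratic equations satisfied by the surviving types. Tracking a linear span in this way is familiar from the equivalence test for weighted tree automata [26]. For arbitrary quantifiers, however, there is no automaton that performs an elimination round. The second step, Theorem 10, performs the round by computing linear relations among substitution instances of arbitrary families of multilinear forms.

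The noetherianity theorems of Putman, Sam and Snowden [23, 24] give finite generation for relations of this kind, but no polynomial time bound. A related problem for clonoids has been solved in polynomial time in coprime characteristic [10]. Our proof uses a lemma of Conca and Herzog [7].

## 2 Preliminaries

Reductions, written $\le$, are polynomial-time many-one reductions. We write $\mathbb F$ for the field with two elements and $[n]$ for $\{1,\dots,n\}$.

**Post's Lattice.** The clone $[B]$ consists of all functions obtained from $B$ and the projections by composition. Table 1 lists the clones we need. The set $B$ is *affine* if $[B]\subseteq\mathsf L$.

| Clone | Base | Clone | Base |
|---|---|---|---|
| $\mathsf{BF}$ | $\land,\lnot$ | $\mathsf M$ | $\land,\lor,\top,\bot$ |
| $\mathsf L$ | $\oplus,\top$ | $\mathsf L_2$ | $x\oplus y\oplus z$ |
| $\mathsf E$ | $\land,\top,\bot$ | $\mathsf E_2$ | $\land$ |
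| $\mathsf V$ | $\lor,\top,\bot$ | $\mathsf N$ | $\lnot,\top$ |

*Table 1: Clones and bases.*

The following facts can be read off Post's lattice [21].

- **(P1)** If $B$ is affine, then $[B]\subseteq\mathsf N$ or $\mathsf L_2\subseteq[B]$. A non-affine subclone of $\mathsf E$ contains $\land$, and a non-affine subclone of $\mathsf V$ contains $\lor$.
- **(P2)** Suppose $[B]$ lies in none of $\mathsf L,\mathsf E,\mathsf V$. Then $[B\cup\{\top,\bot\}]$ is $\mathsf M$ or $\mathsf{BF}$. Moreover $[B]$ contains a function $\mu(x,t,f)$ equal to $f\lor(t\land x)$, to $t\land(f\lor x)$, or to $\mathrm{maj}(x,t,f)$.

In particular, every non-affine clone contains $\land$, $\lor$ or $\mathrm{maj}$.

**Description Logic.** Following Mostowski [19], a (unary) *quantifier* is a class $Q$ of pairs of cardinals. Given a set $\mathcal Q$ of quantifiers, concepts are formed by
$$C::=A\mid \circ(C,\dots,C)\mid QR.C ,$$
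where $A$ is a concept name, $R$ a role name, $\circ\in B$ and $Q\in\mathcal Q$. Interpretations $\mathcal I$ and Boolean operators have their usual meaning [2]. If $R(d)$ is the set of $R$-successors of $d$, then
$$d\in(QR.C)^{\mathcal I}\iff\bigl(|R(d)\cap C^{\mathcal I}|,\ |R(d)\setminus C^{\mathcal I}|\bigr)\in Q .$$
So $\exists=\{(a,b)\mid a\ge1\}$ and $\forall=\{(a,b)\mid b=0\}$. A quantifier is *decidable* if it does not distinguish between infinite cardinals and is decidable as a subset of $(\mathbb N\cup\{\infty\})^2$. The *dual* of $Q$ is $\{(a,b)\mid (b,a)\notin Q\}$. The dual of an operator $g$ is $\lnot g(\lnot x_1,\dots,\lnot x_n)$.

A *general TBox* is a finite set of inclusions $C\sqsubseteq D$. A *terminology* is a finite set of definitions $A\equiv C$ whose left sides are distinct concept names. Names without a definition are *primitive*. A model is any interpretation satisfying all definitions (descriptive semantics).

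A name *uses* the names occurring in its definition. A terminology is *acyclic* if the relation "uses" has no cycle. It is *guarded* if the uses outside the scope of all quantifiers form no cycle.

The problem $\mathrm{SUBS}^x_{\mathcal Q}(B)$ asks, given $\mathcal T,C,D$, whether $C^{\mathcal I}\subseteq D^{\mathcal I}$ in all models $\mathcal I$ of $\mathcal T$. For $x=\emptyset,\mathrm a,\mathrm g,\mathrm c$, the terminology $\mathcal T$ is empty, acyclic, guarded or arbitrary, respectively. The sets $B$ and $\mathcal Q$ are fixed. The number of concept and role names is unbounded.

The next theorem is needed only for the classification in Theorem 14.

**Theorem 1 (Known bounds).**

1. If $[B]$ lies in none of $\mathsf L,\mathsf E,\mathsf V$, then $\mathrm{SUBS}^\emptyset_\emptyset(B)$ is coNP-complete [3].
2. Satisfiability of $\mathcal{ALC}$ concepts with one role is PSPACE-hard [16]. Subsumption in $\mathcal{ALC}$ is in PSPACE for acyclic terminologies [17] and in EXPTIME for general TBoxes [2].
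3. With $\sqcap,\top,\bot,\exists$, subsumption is in P for general TBoxes [1].
4. With $\sqcap,\top,\bot,\forall$, it is in P without a terminology [9] and in PSPACE for arbitrary terminologies [15].
5. With $\sqcap,\top,\bot,\exists,\forall$ and no terminology, it is in NP. It is NP-hard even without $\bot$ [8].

## 3 Interreducibilities

We begin by adapting two lemmas of [18].

**Lemma 2.** *The problem $\mathrm{SUBS}^x_{\mathcal Q}(B)$ is equivalent to the problem for the dual operators and quantifiers. If $x\ne\emptyset$ and $[B]\subseteq[B']$, then $\mathrm{SUBS}^x_{\mathcal Q}(B)\le\mathrm{SUBS}^x_{\mathcal Q}(B')$.*

*Proof.* For the first claim, dualize all constructors and exchange $C$ and $D$. Complementing every concept name translates countermodels. For the second, give every subconcept a defined name and then replace each operator by a fixed $B'$-term. This preserves acyclicity and guardedness. ∎

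### From affine subsumption to linear algebra

Fix an affine $B$, a finite $\mathcal Q$ and a number $k\ge1$. Consider a guarded terminology $\mathcal T$ together with finitely many further concepts. List the primitive names and quantified subconcepts occurring in them as $F_1,\dots,F_n$. If $F_i$ is quantified, write $F_i=Q_iR_i.D_i$.

A *type* is a vector in $\mathbb F^n$. The type of an individual records which $F_i$ it satisfies. By guardedness we can unfold definitions until only the $F_i$ remain. This assigns to every subconcept and name $D$ an affine function $\ell_D\colon\mathbb F^n\to\mathbb F$, computable in polynomial time. In a model of $\mathcal T$, an individual of type $x$ satisfies $D$ iff $\ell_D(x)=1$.

A *profile* is a sequence $\kappa=(\kappa_1,\dots,\kappa_m)$ of cardinals with $m\ge1$, where zeros are allowed. For $Q\in\mathcal Q$ define $Q^\kappa\colon\{0,1\}^m\to\{0,1\}$ by
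$$Q^\kappa(\beta)=1\iff\Bigl(\sum_{\beta_j=1}\kappa_j,\ \sum_{\beta_j=0}\kappa_j\Bigr)\in Q .$$
Only countably many tuples $(Q^\kappa)_{Q\in\mathcal Q}$ arise. Let $\Gamma$ contain one profile for each of them.

For a nonempty set $X$ of types, let $\Phi(X)$ be the set of types $y$ with the following property. For each role $R$ there are $\kappa\in\Gamma$, of length $m$ say, and $x_1,\dots,x_m\in X$ such that
$$y_i=Q_i^\kappa\bigl(\ell_{D_i}(x_1),\dots,\ell_{D_i}(x_m)\bigr)\qquad\text{whenever }R_i=R.\tag{1}$$
The map $\Phi$ is monotone and its values are nonempty. Hence the sequence $X_0=\mathbb F^n$, $X_{d+1}=\Phi(X_d)$ decreases to a nonempty fixed point $X_\infty$.

**Lemma 3.** *The types realized in models of $\mathcal T$ are exactly those in $X_\infty$.*

*Proof.* Let $X$ be the set of types realized in some model. Counting the $R$-successors of an individual type by type gives a profile satisfying (1). Thus $X\subseteq\Phi(X)$, and so $X\subseteq X_\infty$.

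Conversely, let $\lambda$ be an infinite cardinal bounding all entries of profiles in $\Gamma$. Take the domain $X_\infty\times\lambda$, and put $(y,\alpha)$ into a concept name $A$ iff $\ell_A(y)=1$. For each $(y,\alpha)$ and $R$, choose $\kappa$ and $x_1,\dots,x_m\in X_\infty$ as in (1). Give $(y,\alpha)$ disjoint sets of $\kappa_j$ many $R$-successors with first component $x_j$, for $j\in[m]$.

By structural induction, $(y,\alpha)$ satisfies a subconcept $D$ iff $\ell_D(y)=1$. Since $\ell_A=\ell_C$ for every definition $A\equiv C$, this is a model of $\mathcal T$. It realizes all of $X_\infty$. ∎

The set $X_\infty$ can be exponentially large, so we compute a linear summary of it. Put
$$\hat x=\Bigl(\prod_{i\in J}x_i\Bigr)_{J\subseteq[n],\ |J|\le k},\qquad\langle X\rangle=\operatorname{span}\{\hat x\mid x\in X\}.$$
These spaces have dimension at most $(n+1)^k$. Any Boolean function of at most $k$ affine functions of $x$ is a polynomial of degree at most $k$. It is therefore a linear function of $\hat x$, whose coefficients can be computed in polynomial time.

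A *form* on a finite-dimensional $\mathbb F$-space $W$ is a family $h=(h_\kappa)_{\kappa\in\Gamma}$ of multilinear maps $h_\kappa\colon W^m\to\mathbb F$, where $m$ is the length of $\kappa$. For a linear map $w\colon V\to W$, the *pullback* $w^*h$ is the form on $V$ obtained by applying $w$ to every argument. Each fixed finite set $H$ of forms gives a computational problem.

> **Problem** $\mathrm{REL}(H)$.
> *Input:* A space $V$, names of forms $h_1,\dots,h_r\in H$, and matrices of linear maps $w_i$ from $V$ to the space of $h_i$.
> *Output:* A basis of $\{c\in\mathbb F^r\mid\sum_ic_i\,w_i^*h_i=0\}$.

**Lemma 4.** *There is a finite set $H$ of forms, depending only on $\mathcal Q$ and $k$, such that a basis of $\langle X_\infty\rangle$ is computable in polynomial time with an oracle for $\mathrm{REL}(H)$.*

*Proof.* For $0\le s\le k$ let $W_s$ have a basis $e_\beta$ indexed by $\beta\in\{0,1\}^s$. For $\bar Q=(Q_{(1)},\dots,Q_{(s)})\in\mathcal Q^s$ define a form $h^{\bar Q}$ on $W_s$ by
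$$h^{\bar Q}_\kappa(e_{\beta^1},\dots,e_{\beta^m})=\prod_{a=1}^sQ_{(a)}^\kappa(\beta^1_a,\dots,\beta^m_a).$$
Let $H$ consist of these forms. We show how to compute $\langle\Phi(X)\rangle$ from $\langle X\rangle$ alone.

Fix a role $R$. Let $Y_R$ be the set of vectors given by (1) on the coordinates $i$ with $R_i=R$. For a set $J=\{i_1<\dots<i_s\}$ of at most $k$ such coordinates, put $h^J=h^{(Q_{i_1},\dots,Q_{i_s})}$. We can compute a linear map $w_J\colon\langle X\rangle\to W_s$ with
$$w_J(\hat x)=e_{(\ell_{D_{i_1}}(x),\dots,\ell_{D_{i_s}}(x))},$$
because each coordinate of the right side is a Boolean function of $s$ affine functions.

If $y$ arises from $\kappa,x_1,\dots,x_m$, then $\hat y_J=(w_J^*h^J)_\kappa(\hat x_1,\dots,\hat x_m)$. The vectors $\hat x$ span $\langle X\rangle$, so multilinearity gives
$$\sum_Jc_J\,\hat y_J=0\ \text{ for all }y\in Y_R\iff\sum_Jc_J\,w_J^*h^J=0 .$$
One oracle call therefore yields the annihilator of $\langle Y_R\rangle$, and hence $\langle Y_R\rangle$ itself.

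The set $\Phi(X)$ is the Cartesian product of the sets $Y_R$ and a full cube for the primitive names. For vectors $y,y'$ on disjoint blocks of coordinates, $\widehat{(y,y')}$ is a bilinear function of $\hat y$ and $\hat y'$. So $\langle Y\times Y'\rangle$ is spanned by the values of this function on pairs of basis vectors. We add one factor at a time and reduce to a basis after each.

The space $\langle X_0\rangle$ is the whole ambient space. The spaces $\langle X_d\rangle$ decrease, and each determines the next. Their sequence is therefore constant after at most $(n+1)^k$ steps, although the sets $X_d$ may go on shrinking. Its final value is $\langle X_\infty\rangle$. ∎

### Lower bounds for $\exists$ and $\forall$

Part 2 of the next lemma is known [20, 13, 1]. We include it because one construction gives both parts.

**Lemma 5.**

1. *For $(B,\mathcal Q)=(\{\land,\lor\},\{\forall\})$ and for $(B,\mathcal Q)=(\{\land\},\{\exists,\forall\})$, the problem $\mathrm{SUBS}^{\mathrm g}_{\mathcal Q}(B)$ is EXPTIME-hard and $\mathrm{SUBS}^{\mathrm a}_{\mathcal Q}(B)$ is PSPACE-hard.*
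2. *With $\sqcap$ and $\forall$, subsumption is coNP-hard for acyclic terminologies, PSPACE-hard for guarded ones, and EXPTIME-hard for general TBoxes.*

*Proof.* Take a nondeterministic finite automaton with initial state $q_0$, over an alphabet split into nonempty parts $\Sigma_0,\Sigma_1$. In each round of a game, Prover picks a bit $b$ and Refuter appends a letter of $\Sigma_b$ to the current word. Prover wins as soon as the word is accepted.

Deciding whether Prover wins is EXPTIME-hard, by the usual simulation of alternating polynomial space [6]. Refuter writes down successive configurations, and Prover's bits resolve the universal choices. The automaton guesses a local error or a rejecting state, while accepting configurations repeat forever. Alternating polynomial time gives PSPACE-hardness when the number of rounds is bounded by a unary $n$. In the *solitaire* game Refuter may pick any letter. Nondeterministic machines then give PSPACE-hardness, and coNP-hardness for a bounded number of rounds.

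*Conjunction, disjunction and $\forall$.* Let $Z$ be primitive. Define
$$A_q\equiv Z\sqcap\bigsqcap_{q\xrightarrow{a}q'}\forall R_a.A_{q'},\qquad W\equiv\bigsqcup_b\bigsqcap_{a\in\Sigma_b}\forall R_a.W,$$
and add the conjunct $W$ to the definition of $A_q$ if $q$ is final. This terminology is guarded. We claim that it entails $A_{q_0}\sqsubseteq W$ iff Prover wins.

Let $\delta(u)$ be the set of states reached on $u$. If Prover wins from $u$, then $\bigsqcap_{q\in\delta(u)}A_q\sqsubseteq W$, by induction on the number of rounds needed.

For the converse, take the tree of words with no accepted proper prefix, with $R_a$-edges from $u$ to $ua$. Let $Z$ hold everywhere and let $W$ be the set of Prover's winning positions. Accepted words are leaves, so the definition of $W$ holds. Interpret the $A_q$ by the greatest solution of their definitions. The sets $\{u\mid q\in\delta(u)\}$ form a post-fixed point, so the root satisfies $A_{q_0}$. If Prover loses, the root is outside $W$.

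The same argument works if the definition of $W$ is replaced by the two inclusions $\bigsqcap_{a\in\Sigma_b}\forall R_a.W\sqsubseteq W$. For the solitaire game use $W\equiv\bigsqcap_a\forall R_a.W$. Neither variant needs $\sqcup$.

*Conjunction, $\exists$ and $\forall$.* In the definition of $A_q$ replace $\forall R_a$ by $\forall S.\forall R_a$, and put
$$W\equiv\exists S.\bigsqcap_a\forall R_a.W,\qquad G\equiv\bigsqcap_b\exists S.\Bigl(\bigsqcap_{a\in\Sigma_b}\forall R_a.G\sqcap\bigsqcap_{a\notin\Sigma_b}\forall R_a.W\Bigr).$$
The query is $A_{q_0}\sqcap G\sqsubseteq W$. The induction now carries $G$ along and uses the $S$-successor that $G$ provides for Prover's bit. In the countermodel every word $u$ has $S$-successors $(u,0)$ and $(u,1)$. Unless $u$ is accepted, $(u,b)$ has the $R_a$-successor $ua$ for each $a\in\Sigma_b$. The name $G$ holds exactly at the words, and the other names are interpreted as before.

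*Bounded games.* Index the defined names by $0,\dots,n$, and let names under quantifiers refer to the next index. Let $W_n$ and $G_n$ be primitive, and omit the quantified conjuncts of $A_{q,n}$. The terminology is now acyclic. In the countermodel, cut the tree after $n$ letters, let $G_n$ hold everywhere, and let $W_n$ hold at the accepted words. ∎

The next lemma removes constants. Its treatment of the query follows [3, Lemma 4.3].

**Lemma 6.** *Let $[B]$ lie in none of $\mathsf L,\mathsf E,\mathsf V$, and let $\forall\in\mathcal Q\subseteq\{\exists,\forall\}$.*

1. *$\mathrm{SUBS}^x_{\{\forall\}}(\{\land,\lor\})\le\mathrm{SUBS}^x_{\mathcal Q}(B)$ for $x\in\{\mathrm a,\mathrm g\}$.*
2. *If $[B]\not\subseteq\mathsf M$ or $\mathcal Q=\{\exists,\forall\}$, then $\mathrm{SUBS}^\emptyset_{\mathcal Q}(B)$ is PSPACE-hard.*

*Proof.* Take $\mu$ from (P2) and fresh names $t,f$. Call an individual *proper* if it is in $t$ and not in $f$. At proper individuals $\mu(x,y,f)$ means $x\land y$. We write long conjunctions as balanced trees of such terms, which keeps their size polynomial. Checking the three possibilities for $\mu$ shows that
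$$\mu(C,t,f)\sqsubseteq\mu(\mu(C,D,f),t,f)$$
fails exactly at the proper individuals in $C$ and outside $D$. We may therefore assume that a counterexample is proper. In each construction below, a countermodel of the old instance gives one of the new instance by making $t$ true and $f$ false everywhere. We check the other direction.

For a concept $K$ over $B\cup\{\top,\bot\}$ and $\forall$, form $K'$ by replacing $\top,\bot$ with $t,f$ and each $\forall R.E$ with $\forall R.\mu(E',t,f)$. We have $\mu(x,1,0)=x$ and $\mu(x,1,1)=1$. Thus, at an individual whose successors all satisfy $t$, the translated quantifier ranges over the proper successors only.

1. By Lemma 2, assume that the instance is over $B\cup\{\top,\bot\}$, with definitions and query of bounded size. Apply $K\mapsto K'$ throughout. In the guarded case add $Y\equiv\bigsqcap_R(\forall R.t\sqcap\forall R.Y)$ and conjoin $Y$ to the left side of the query. Restrict a countermodel to the proper individuals in $Y$. By induction, $K$ has in this restriction the value that $K'$ had before. So the restriction is a countermodel of the original instance.

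   In the acyclic case use $Y_{i+1}\equiv\bigsqcap_R(\forall R.t\sqcap\forall R.Y_i)$ with $Y_0$ primitive. Conjoin $Y_n$, where $n$ bounds the unfolded quantifier depth. Restrict a countermodel to all proper individuals and recompute the defined names. At proper individuals in $Y_i$, the values of $K$ and $K'$ agree for all $K$ of unfolded depth at most $i$.

2. Take an $\mathcal{ALC}$ concept with one role and depth $n$. Name its subconcepts, and assert the defining equivalences at all depths up to $n$. This gives an equisatisfiable concept $\bigsqcap_j\forall^{i_j}.K_j$, where $i_j\le n$ and each $K_j$ has bounded size and depth at most one. Here $\forall^i$ is $i$-fold $\forall R$. We ask whether this concept is subsumed by $\bot$.

   If $B$ is not monotone, write each $K_j$ over $B\cup\{\top,\bot\}$ and $\forall$. Take the conjunction of all $\forall^{i_j}.K_j'$ and all $\forall^i.t$ with $i\le n+1$, and put $f$ on the right. The proper individuals of a countermodel give a model of the original concept.

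   If $B$ is monotone and both quantifiers are present, put the $K_j$ into negation normal form and replace each $\lnot A$ by a fresh name $\bar A$. On the right put the balanced disjunction of all $\exists^i.(A\sqcap\bar A)$ with $i\le n+1$. In a countermodel, $\bar A$ implies $\lnot A$ at all relevant individuals, so the original concept holds by monotonicity. Finally express $\sqcap,\sqcup$ over $B\cup\{\top,\bot\}$ and replace the constants by $t,f$. Add the conjuncts $\forall^i.t$ on the left and the disjuncts $\exists^i.f$ on the right, for $i\le n+1$. Then all relevant individuals of a countermodel are proper. ∎

## 4 Linear Relations among Forms

We now solve $\mathrm{REL}(H)$ without any assumption on the forms in $H$.

Let $U$ be the $\mathbb F$-space with a basis vector $u_{\kappa,j}$ for each $\kappa\in\Gamma$ and each position $j$ of $\kappa$. For a finite-dimensional space $V$, let $\mathcal S(V)$ be the polynomial ring $\operatorname{Sym}(V\otimes U)$. Let $\mathcal D(V)$ be the space of all linear functionals on $\mathcal S(V)$. A linear map $w\colon V\to W$ induces a ring homomorphism $\mathcal S(V)\to\mathcal S(W)$, and hence a pullback $w^*\colon\mathcal D(W)\to\mathcal D(V)$.

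The ring $\mathcal S(V)$ is graded by the degrees in the $u_{\kappa,j}$. The component with degree one in $u_{\kappa,1},\dots,u_{\kappa,m}$ and degree zero elsewhere is $V^{\otimes m}$. A form $h$ thus defines a functional that equals $h_\kappa$ on this component, for each $\kappa$, and vanishes on all other components. This embedding of forms into $\mathcal D(V)$ is linear and commutes with pullbacks. It therefore suffices to solve $\mathrm{REL}(H)$ for finite sets of functionals.

For a subspace $N\subseteq V$, let $I_N$ be the ideal generated by $N\otimes U$. A functional $h\in\mathcal D(V)$ is a *jet along $N$* of *order* $e\ge1$ if it vanishes on $I_N^e$. We regard $N$ as part of the jet and call $\dim V/N$ its *codimension*. A jet of order $e$ also has every larger order. Every functional is a jet along the zero subspace.

If $h$ is a jet along $N$, then $w^*h$ is a jet of the same order along $w^{-1}(N)$, and its codimension is no larger. Let $\mathcal D_{<j}(V)$ be the span of the jets of codimension less than $j$. Pullbacks preserve these spaces, and $\mathcal D_{<0}(V)=0$.

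**Lemma 7 (Conca and Herzog [7, Section 3]).** *Let $I_1,\dots,I_r$ be ideals generated by linear forms in a polynomial ring over a field. Then*
$$I_1\cdots I_r=\bigcap_{\emptyset\ne A\subseteq[r]}\Bigl(\sum_{a\in A}I_a\Bigr)^{|A|}.$$
*In particular, $I_1^r\cap\dots\cap I_r^r\subseteq I_1\cdots I_r$.*

The statement is unaffected by extending the field. It applies to the ideals $I_N$ because each polynomial involves only finitely many basis vectors of $U$, and the others can be set to zero.

**Lemma 8.** *Let $h$ be a jet along $N$ of codimension $j$. Suppose that $h=h_1+\dots+h_r$, where each $h_a$ is a jet along a subspace $N_a\not\subseteq N$. Then $h\in\mathcal D_{<j}(V)$.*

*Proof.* The case $r=0$ is trivial. Otherwise let $e$ be a common order of all these jets, and put $J_a=I_{N+N_a}=I_N+I_{N_a}$. Since $J_a^{2e}\subseteq I_N^e+I_{N_a}^e$, Lemma 7 applied to $2er$ factors gives
$$\bigcap_aJ_a^{2er}\ \subseteq\ \prod_aJ_a^{2e}\ \subseteq\ I_N^e+\prod_aI_{N_a}^e .$$
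The functional $h$ vanishes on $I_N^e$. It vanishes on the last product because every $h_a$ does. So $h$ factors through $\mathcal S(V)/\bigcap_aJ_a^{2er}$.

This quotient embeds into $\bigoplus_a\mathcal S(V)/J_a^{2er}$. Extending $h$ linearly to the direct sum writes it as a sum of jets along the spaces $N+N_a$. Each of these has codimension less than $j$. ∎

Next we recover a jet from polynomially many restrictions to spaces of bounded dimension. Choose a basis $v_1,\dots,v_j,n_1,\dots,n_\nu$ of $V$ in which the $n_i$ span $N$. For $\sigma\subseteq[\nu]$, identify $\mathbb F^{j+|\sigma|}$ with the span of $v_1,\dots,v_j$ and the $n_i$ with $i\in\sigma$. Let $\iota_\sigma$ be its inclusion into $V$, and let $\pi_\sigma$ be the coordinate projection onto it.

**Lemma 9.** *Every jet $h$ of order $e$ along $N$ satisfies*
$$h=\sum_{|\tau|<e}\ \sum_{\sigma\subseteq\tau}\pi_\sigma^*\,\iota_\sigma^*\,h .$$

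*Proof.* Let $p$ be a monomial, and let $\theta$ be the set of $i$ for which $p$ contains a variable $n_i\otimes u$. The substitution induced by $\iota_\sigma\pi_\sigma$ fixes $p$ if $\theta\subseteq\sigma$ and sends it to zero otherwise. The number of $\sigma$ with $\theta\subseteq\sigma\subseteq\tau$ is odd iff $\tau=\theta$. So the right side takes the value $h(p)$ if $|\theta|<e$, and the value $0$ otherwise. In the latter case $p\in I_N^e$, so $h(p)=0$ as well. ∎

**Theorem 10 (Linear relations).** *For every fixed finite set $H$ of functionals, $\mathrm{REL}(H)$ is solvable in polynomial time.*

*Proof.* We prove this for finite sets $H$ of jets of codimension at most $j$, by induction on $j$. For $j=-1$ the set $H$ is empty and there is nothing to do. Let $j\ge0$, and let $e$ be a common order of the jets in $H$. Write $N_h$ for the subspace belonging to $h\in H$.

*The table.* For $0\le s<e$, let $H_s\subseteq\mathcal D(\mathbb F^{j+s})$ be spanned by all pullbacks of members of $H$ to $\mathbb F^{j+s}$. There are only finitely many linear maps between two fixed finite spaces, so $H_s$ is finite. Put
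$$Z_s=H_s\cap\mathcal D_{<j}(\mathbb F^{j+s}).$$
Fix a basis of $H_s$ that extends a basis of $Z_s$, and let $\rho$ be the resulting projection of $H_s$ onto $Z_s$. Write each basis vector of $Z_s$ as a finite sum of jets of codimension less than $j$.

Let $H'$ consist of the jets in these sums, together with all restrictions of jets $h\in H$ to subspaces $W'$ with $\dim W'/(W'\cap N_h)<j$. Then $H'$ is a finite set of jets of codimension less than $j$. The algorithm stores the coordinates in $H_s$ of each generating pullback, and it stores the chosen sums. These data are finite and do not depend on the input.

*Grouping the input.* Let an input be given. Put $T(c)=\sum_ic_i\,w_i^*h_i$ and $N_i=w_i^{-1}(N_{h_i})$. Call $i$ *low* if $N_i$ has codimension less than $j$. For low $i$, factoring $w_i$ through its image exhibits $w_i^*h_i$ as a pullback of a member of $H'$.

For each subspace $N$ of codimension $j$ among the $N_i$, put
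$$T_N(c)=\sum_{i:\,N_i=N}c_i\,w_i^*h_i .$$
This is a jet of order $e$ along $N$. Choose a basis of $V$ adapted to $N$, with maps $\iota_{N,\sigma}$ and $\pi_{N,\sigma}$ as above. For $|\sigma|<e$ let
$$t_{N,\sigma}(c)=\iota_{N,\sigma}^*T_N(c)=\sum_{i:\,N_i=N}c_i\,(w_i\iota_{N,\sigma})^*h_i\ \in H_{|\sigma|}.$$
There are polynomially many pairs $(N,\sigma)$. The table gives the coordinates of each $t_{N,\sigma}(c)$ as explicit linear functions of $c$.

*Two conditions.* We claim that $T(c)=0$ iff both of the following hold:
$$t_{N,\sigma}(c)\in Z_{|\sigma|}\quad\text{for all }N\text{ and all }\sigma\text{ with }|\sigma|<e,\tag{2}$$
$$\sum_{i\text{ low}}c_i\,w_i^*h_i+\sum_N\sum_{|\tau|<e}\sum_{\sigma\subseteq\tau}\pi_{N,\sigma}^*\,\rho\bigl(t_{N,\sigma}(c)\bigr)=0.\tag{3}$$

Suppose $T(c)=0$. Then $T_N(c)$ is the sum of the terms $c_i\,w_i^*h_i$ with $N_i\ne N$. Each such $N_i$ has dimension at least $\dim N$, so $N_i\not\subseteq N$. Lemma 8 gives $T_N(c)\in\mathcal D_{<j}(V)$, and pulling back along $\iota_{N,\sigma}$ gives (2).

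Whenever (2) holds, $\rho$ fixes every $t_{N,\sigma}(c)$. By Lemma 9 the left side of (3) then equals $T(c)$. This proves the claim.

*Solving the conditions.* Condition (2) is an explicit linear system of polynomial size. In (3), expand each $\rho(t_{N,\sigma}(c))$ in the basis of $Z_{|\sigma|}$ and insert the stored sums. The left side becomes a linear combination of polynomially many pullbacks of members of $H'$. The list of pullbacks does not depend on $c$, and the coefficients are explicit linear functions of $c$.

One call to the polynomial-time algorithm for $\mathrm{REL}(H')$ finds all linear relations in this list. This turns (3) into a second linear system in $c$. Gaussian elimination solves both systems together. ∎

## 5 Main Results

**Theorem 11 (Affine operators).** *Let $B$ be a finite affine set of operators, $\mathcal Q$ any finite set of quantifiers, and $k\ge1$ fixed. Satisfiability of a Boolean combination of $k$ concepts with respect to a guarded terminology is decidable in polynomial time. In particular, $\mathrm{SUBS}^{\mathrm g}_{\mathcal Q}(B)\in\mathrm P$.*

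*Proof.* By Lemma 4 and Theorem 10 we compute a basis of $\langle X_\infty\rangle$ in polynomial time. The truth value of the Boolean combination at an individual of type $x$ is a linear function of $\hat x$. By Lemma 3, the combination is satisfiable iff this function is nonzero on some basis vector. For subsumption take $k=2$ and the combination $C\sqcap\lnot D$. ∎

The algorithm exists for every $\mathcal Q$, but it cannot be computed from decision procedures for the quantifiers. Indeed, $\top\sqsubseteq QR.A$ holds iff $Q$ contains all pairs, and that is an undecidable property of such procedures.

**Theorem 12 (Dichotomy).** *There is a finite set $\mathcal Q^*$ of decidable quantifiers such that the following are equivalent for every finite $B$.*

1. *$B$ is affine.*
2. *$\mathrm{SUBS}^{\mathrm g}_{\mathcal Q}(B)\in\mathrm P$ for every finite set $\mathcal Q$ of quantifiers.*
3. *$\mathrm{SUBS}^\emptyset_{\mathcal Q^*}(B)$ is decidable.*

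*Proof.* Theorem 11 shows that (1) implies (2), and (2) trivially implies (3).

Let $Q_0=\emptyset$, $Q_1=\{(a,b)\mid b=1\}$ and $Q_2=\{(a,b)\mid b=2\}$. Let $Q_3$ contain all pairs except the finite $(a,b)$ for which Turing machine number $b$ halts on empty input within $a$ steps. Let $\mathcal Q^*$ consist of these four quantifiers and their duals. For $n\ge2$ consider
$$\bigsqcap_{i\le n}Q_1R.A_i\ \sqcap\bigsqcap_{i<j\le n}Q_2R.(A_i\sqcap A_j)\ \sqsubseteq\ Q_3R.(A_1\sqcap\dots\sqcap A_n).$$
The left side says that each $A_i$ fails at exactly one successor and that these successors are distinct. So exactly $n$ successors violate $A_1\sqcap\dots\sqcap A_n$, while any number may satisfy it. Hence the subsumption holds iff machine $n$ never halts.

If $B$ is not affine, then $[B]$ contains $\land$, $\mathrm{maj}$ or $\lor$. In the first case the query can be written over $B$. In the second, $C\sqcap D$ is equivalent to $\mathrm{maj}(C,D,Q_0R.A)$. The third case is dual to the first. So (3) fails. ∎

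The upper bound does not depend on relational semantics. In coalgebraic modal logic [25] one fixes a functor $\mathsf T$ on sets that is not constantly empty. A role is then a map $R^{\mathcal I}\colon\Delta\to\mathsf T(\Delta)$ on the domain $\Delta$, and a unary modality is a set $Q\subseteq\mathsf T(\{0,1\})$. An individual $d$ satisfies $QR.C$ iff $\mathsf T(\chi_C)(R^{\mathcal I}(d))\in Q$, where $\chi_C$ is the characteristic function of $C$. Probabilistic, neighbourhood and coalition modalities are of this kind.

**Theorem 13 (Two variants).** *Theorem 11 also holds in the following settings.*

1. *$\mathcal Q$ is any fixed finite set of unary modalities for a fixed functor $\mathsf T$.*
2. *The quantifiers are $\exists$, $\forall$ and all qualified number restrictions, with the numbers written in unary in the input.*

*Proof.*

1. Let the profiles of length $m$ be the elements $\kappa\in\mathsf T([m])$, and put $Q^\kappa(\beta)=1$ iff $\mathsf T(\beta)(\kappa)\in Q$. Only Lemma 3 needs a new proof. Given a model with set of types $X$, push $R^{\mathcal I}(d)$ forward along the type map to obtain a profile satisfying (1). Conversely, take the domain $X_\infty$. Let $R^{\mathcal I}(y)$ be the image of a witness $\kappa$ under $\mathsf T$ applied to the map $j\mapsto x_j$. Functoriality gives the quantifier step in both directions.

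2. Using negation, assume that all quantifiers are of the form "at least $z$", with $z\le M$. Finite lists of successors then suffice. We replace the oracle call that computes $\langle Y_R\rangle$ in Lemma 4.

   To a list of successor types assign a vector with one block for each $J$. This block is the unit vector indexed by the numbers of successors in $D_i$, for $i\in J$, each capped at $M$. The vector has polynomial length, and $\hat y$ is a linear image of it. Appending a type $x$ multiplies the vector by a matrix whose entries are linear functions of $\hat x$.

   So these vectors span the least subspace that contains the vector of the empty list and is closed under the matrices given by a basis of $\langle X\rangle$. This closure is computable in polynomial time. ∎

We finish with the ordinary quantifiers. Several entries below are known for the standard bases, as recorded in Theorem 1 and Lemma 5; see also [11].

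**Theorem 14 (Classification for $\exists$ and $\forall$).** *Let $B$ be finite and $\mathcal Q\subseteq\{\exists,\forall\}$. If $\mathcal Q=\emptyset$, then in all four settings subsumption is in P when $[B]$ lies in $\mathsf L$, $\mathsf E$ or $\mathsf V$, and it is coNP-complete otherwise. For $\mathcal Q\ne\emptyset$ the complexity is given by Table 2, in which every entry other than P denotes completeness. Non-affine subclones of $\mathsf V$ behave as in rows 3–5 with $\exists$ and $\forall$ exchanged.*

| | Operators | Quantifiers | empty | acyclic | guarded | arbitrary |
|---|---|---|---|---|---|---|
| 1 | $[B]\subseteq\mathsf N$ | any | P | P | P | P |
| 2 | $\mathsf L_2\subseteq[B]\subseteq\mathsf L$ | any | P | P | P | EXPTIME |
| 3 | $\mathsf E_2\subseteq[B]\subseteq\mathsf E$ | $\exists$ | P | P | P | P |
| 4 | $\mathsf E_2\subseteq[B]\subseteq\mathsf E$ | $\forall$ | P | coNP | PSPACE | PSPACE |
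| 5 | $\mathsf E_2\subseteq[B]\subseteq\mathsf E$ | both | NP | PSPACE | EXPTIME | EXPTIME |
| 6 | in $\mathsf M$, in neither $\mathsf E$ nor $\mathsf V$ | one | coNP | PSPACE | EXPTIME | EXPTIME |
| 7 | all remaining cases | | PSPACE | PSPACE | EXPTIME | EXPTIME |

*Table 2: The complexity of $\mathrm{SUBS}^x_{\mathcal Q}(B)$ for $\emptyset\ne\mathcal Q\subseteq\{\exists,\forall\}$, by kind of terminology.*

*Proof.* We use Lemma 2 throughout. Theorem 1(2) gives the general upper bounds, namely PSPACE for empty and acyclic terminologies and EXPTIME otherwise.

For $\mathcal Q=\emptyset$ the problem is propositional and lies in coNP. For $\mathsf L$ it is solved by Gaussian elimination, and for $\mathsf E$ and $\mathsf V$ by Theorem 1(3). Hardness in the other cases is Theorem 1(1). We now go through the rows.

1. Theorem 11 covers guarded terminologies. After simplification, the unguarded cycles are disjoint cycles of definitions $A\equiv A'$ and $A\equiv\lnot A'$. If one has an odd number of negations, there is no model. Otherwise delete one definition from each cycle, since it follows from the others. The result is guarded.

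2. Theorem 11 gives the first three entries. For the last, assume $\forall\in\mathcal Q$. Any equation $C\equiv D$ is expressed by the definition $Z\equiv Z\oplus C\oplus D$ with $Z$ fresh.

   We reduce from general TBoxes with $\sqcap$ and $\forall$ (Lemma 5), naming all subconcepts. The equation $A\equiv A_1\sqcap A_2$ is equivalent to the two inclusions $A\sqsubseteq A_1$ and $A_1\sqsubseteq A_1\oplus A_2\oplus A$. Naming the last concept, we are left with equations $A\equiv\forall R.A'$, equations $A\equiv A_1\oplus A_2\oplus A_3$, and inclusions between names. Replace each inclusion $X\sqsubseteq Y$ by
   $$X\equiv\forall S.P_a\quad(a=1,2,3),\qquad Y\equiv\forall S.(P_1\oplus P_2\oplus P_3),$$
   with fresh $S,P_1,P_2,P_3$. These equations imply $X\sqsubseteq Y$.

   Conversely, extend a model of the inclusions as follows. For each inclusion add individuals $s_0,s_1,s_2$ without successors. Their values of $(P_1,P_2,P_3)$ are $000$, $100$ and $010$, and all other names are true at them. Give old individuals in $X$ no $S$-successors, those in $Y\setminus X$ the successors $s_1,s_2$, and those outside $Y$ the successor $s_0$. All equations then hold at the old individuals. At the new ones both sides of every equation are true.

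3. This is Theorem 1(3).

4. Theorem 1(4) and Lemma 5(2) give everything except membership in coNP for acyclic terminologies. In a countermodel, follow a violated conjunct through the unfolding of $D$. This gives a path of polynomial length on which $D$ still fails. The concept $C$ still holds on this path, since it is monotone and uses only $\forall$. We guess the path and check it.

5. Lemma 5(1) gives the last three lower bounds, and Theorem 1(5) gives membership in NP. For NP-hardness start from Theorem 1(5) and replace $\top$ by a fresh name $t$. Some operator of $B$ is a conjunction of at least two of its arguments. Use it for $\sqcap$, filling the spare places with $t$. On the left, conjoin $t$ and all concepts $\forall R_1\dots\forall R_i.t$ for which $R_1\dots R_i$ is a sequence of nested roles in $C$ or $D$. Then $t$ holds wherever it is evaluated in a counterexample.

6. The lower bounds follow from Theorem 1(1) and Lemmas 5(1) and 6(1). For membership in coNP without a terminology, assume $\mathcal Q=\{\exists\}$. From a countermodel extract a tree by descending through $C$ and keeping one witness for each true occurrence of $\exists$. The tree has polynomial size and satisfies $C$ by monotonicity. It maps homomorphically into the countermodel, so it violates $D$.

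7. Here $[B]$ lies in none of $\mathsf L,\mathsf E,\mathsf V$, and either $B$ is not monotone or both quantifiers are present. Lemmas 5(1) and 6 give the lower bounds. ∎

## 6 Conclusion and Discussion

For subsumption with empty, acyclic or guarded terminologies, the affine clones are exactly those that tolerate every finite set of unary quantifiers. Any other clone is NP-hard once $\exists$ and $\forall$ are both present, and undecidable with $\mathcal Q^*$. The reason is that a quantifier applied to an affine concept depends affinely on the type of each single successor. The degree of the equations we must track therefore does not grow with the nesting depth.

The result does not extend to general TBoxes. By Theorem 14, ternary exclusive or with one ordinary quantifier is already EXPTIME-complete when unguarded cycles are allowed.

Several questions remain open. The exponent in Theorem 11 depends on the orders of the jets in the proof of Theorem 10, and we do not know whether one exponent serves for all quantifiers. We also leave open the case of number restrictions whose numbers are part of the input and written in binary. Finally, it would be interesting to know which quantifiers with several concept arguments can be added to the affine language without losing tractability.

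## References

[1] F. Baader, S. Brandt, and C. Lutz. Pushing the $\mathcal{EL}$ envelope. In *Proc. IJCAI*, 2005.

[2] F. Baader, D. Calvanese, D. L. McGuinness, D. Nardi, and P. F. Patel-Schneider, editors. *The Description Logic Handbook*. Cambridge University Press, 2003.

[3] O. Beyersdorff, A. Meier, M. Thomas, and H. Vollmer. The complexity of propositional implication. *Inf. Process. Lett.* 109, 2009.

[4] N. Bezhanishvili, B. ten Cate, A. Ganguly, and A. Meier. Modal fragments. arXiv:2603.05055, 2026.

[5] R. J. Brachman and H. J. Levesque. The tractability of subsumption in frame-based description languages. In *Proc. AAAI*, 1984.

[6] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *J. ACM* 28, 1981.

[7] A. Conca and J. Herzog. Castelnuovo–Mumford regularity of products of ideals. *Collect. Math.* 54, 2003.

[8] F. M. Donini, M. Lenzerini, D. Nardi, B. Hollunder, W. Nutt, and A. Marchetti-Spaccamela. The complexity of existential quantification in concept languages. *Artif. Intell.* 53, 1992.

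[9] F. M. Donini, M. Lenzerini, D. Nardi, and W. Nutt. The complexity of concept languages. *Inf. Comput.* 134, 1997.

[10] S. Fioravanti, M. Kompatscher, and B. Rossi. Clonoids over vector spaces. arXiv:2602.04034, 2026.

[11] C. Haase and C. Lutz. Complexity of subsumption in the $\mathcal{EL}$ family of description logics: acyclic and cyclic TBoxes. In *Proc. ECAI*, 2008.

[12] E. Hemaspaandra, H. Schnoor, and I. Schnoor. Generalized modal satisfiability. *J. Comput. Syst. Sci.* 76, 2010.

[13] Y. Kazakov and H. de Nivelle. Subsumption of concepts in $\mathcal{FL}_0$ for (cyclic) terminologies with respect to descriptive semantics is PSPACE-complete. In *Proc. DL*, 2003.

[14] A. Krebs and A. Meier. When symmetry yields NP-hardness: affine ML-SAT on S5 frames. arXiv:2512.17378, 2025.

[15] R. Küsters. Characterizing the semantics of terminological cycles in $\mathcal{ALN}$ using finite automata. In *Proc. KR*, 1998.

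[16] R. E. Ladner. The computational complexity of provability in systems of modal propositional logic. *SIAM J. Comput.* 6, 1977.

[17] C. Lutz. Complexity of terminological reasoning revisited. In *Proc. LPAR*, 1999.

[18] A. Meier. Generalized complexity of $\mathcal{ALC}$ subsumption. arXiv:1205.0722, 2012.

[19] A. Mostowski. On a generalization of quantifiers. *Fund. Math.* 44, 1957.

[20] B. Nebel. Terminological reasoning is inherently intractable. *Artif. Intell.* 43, 1990.

[21] E. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Annals of Mathematics Studies 5, 1941.

[22] V. R. Pratt. Models of program logics. In *Proc. FOCS*, 1979.

[23] A. Putman and S. V. Sam. Representation stability and finite linear groups. *Duke Math. J.* 166, 2017.

[24] S. V. Sam and A. Snowden. Gröbner methods for representations of combinatorial categories. *J. Amer. Math. Soc.* 30, 2017.

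[25] L. Schröder and D. Pattinson. PSPACE bounds for rank-1 modal logics. *ACM Trans. Comput. Log.* 10, 2009.

[26] H. Seidl. Deciding equivalence of finite tree automata. *SIAM J. Comput.* 19, 1990.
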